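# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE COMPOSITE $T^2$ TEST UNDER CONSISTENT BLOCK SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite $T^2$ statistic of Feng, Zou, Wang and Zhu is a sum of leave-two-out Hotelling statistics over blocks of variables selected from the data. We give a short proof of its asymptotic normality when the block size is fixed and the blocks are selected consistently. We keep their factor model, trace condition, local alternatives and range $\log p=o(n)$. An inequality for commuting projections removes the estimated covariance matrices, and Lindeberg's replacement argument finishes the proof. The original theorem assumes a gap condition instead of consistent selection, and we show by a counterexample that it is false in that form. It becomes true after adding a deviation bound that the original proof takes for granted. For blocks of size two and factors with excess kurtosis above $-2$, we prove this bound when the factors are sub-Gaussian and $\log p=o(n)$, and also when $p=O(n^\gamma)$ with $\gamma<3/2$.

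**Key words and phrases:** Asymptotic normality, Commuting projections, Composite $T^2$ test, Leave-out statistic.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample of $p$-vectors with mean $\mu$ and covariance matrix $\Sigma$, from which we wish to test
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0 .$$
When $p\ge n$, the sample covariance matrix in Hotelling's statistic is singular. Bai and Saranadasa (1996) and Chen and Qin (2010) use the identity in its place, and Park and Ayyala (2013) use leave-two-out sample variances. Feng, Zou, Wang and Zhu (2017), abbreviated as FZWZ, keep diagonal blocks selected from the sample correlations. Their main result, Theorem 1, asserts that the resulting statistic is asymptotically normal when $\log p=o(n)$.

The main difficulty in such results is to remove the estimated inverse matrices. They make the summands correlated, and they need not have finite moments. FZWZ take the largest entrywise error outside a signed double sum, which does not account for these correlations. For diagonal weights, Feng and Sun (2015) quote the variance calculations of Park and Ayyala (2013) and the limit theorem of Chen and Qin (2010). For a related pairwise statistic, Hu, Tong and Genton (2024) assume mixing, polynomial growth of $p$ and bounded moments of the inverses.

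Our proof bounds all the covariances with one inequality for commuting projections. It needs only mean-square estimates for one block at a time, and no uniform rate for the inverses. It also dispenses with the martingale central limit theorem and its moment expansions. Once the blocks are correctly selected, four moments suffice.

We must depart from the original statement in one respect, because **Theorem 1 of FZWZ is false as stated**. Their argument for consistent selection applies a normal approximation to large deviations, although the model has only eight moments. For fixed block size, we prove their conclusion whenever their conditions hold and the selection is consistent. We then give sufficient conditions for consistency, and an example that satisfies all their conditions but in which the standardized statistic tends to infinity.

The tools have earlier sources. The projection inequality is a form of the covariance bound used for cross-validation (Kumar et al., 2013; Bayle et al., 2020), and is related to the divergence isometry of Decreusefond and Halconruy (2019). The three-term split of the remainder follows Feng and Sun (2015). Exponential lower tails for sample covariance matrices under weak moments are known (Yaskov, 2014; Oliveira, 2016). So is the Gaussian comparison for the statistic with known weights (Xu, Zhang and Wu, 2014; Wang and Xu, 2022). We prove the versions we need. Our contribution is their combination with a smooth blockwise inverse, together with the correction of the statement.

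Section 2 contains the results and Section 3 the counterexample. The proofs are in the Appendix, where Sections 4.1 and 4.2 form the whole proof of the limit theorem.

## 2. One Sample Problem

### 2.1. The test statistic

Fix the block size $K$ and let $N=\lfloor p/K\rfloor$. Let $R=(r_{st})$ be the correlation matrix of $X_1$, and put $\lambda_A=\sum_{s,t\in A}|r_{st}|$. For $k=1,\dots,N-1$, Algorithm 1 of FZWZ takes $A_k^o$ to maximize $\lambda_A$ over the $K$-element sets of unused indices. The fewer than $2K$ remaining indices form $A_N^o$. Write $\mathcal O=\{A_1^o,\dots,A_N^o\}$, and let $B_{\mathcal O}$ be the matrix $B$ with all entries outside these diagonal blocks set to zero.

Let $\hat\Sigma^{ij}$, $\hat\lambda_A^{ij}$ and $\mathcal O_{ij}$ be the sample versions of $\Sigma$, $\lambda_A$ and $\mathcal O$, computed without $X_i$ and $X_j$. The composite statistic is
$$T_n=\frac1{n(n-1)}\sum_{i\ne j}X_i^T\big(\hat\Sigma^{ij}_{\mathcal O_{ij}}\big)^{-1}X_j .\tag{2.1}$$
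Let $\tilde T_n$ be the same statistic with $\mathcal O$ in place of every $\mathcal O_{ij}$. Both may be given the value zero where they are undefined. They agree on the event of correct selection,
$$\mathcal E_n=\{\mathcal O_{ij}=\mathcal O\text{ for all }i\ne j\}.$$
The statistic with known weights is $U_n=\{n(n-1)\}^{-1}\sum_{i\ne j}X_i^T\Sigma_{\mathcal O}^{-1}X_j$.

### 2.2. Theoretical results

We use the model of FZWZ,
$$X_i=\Gamma z_i+\mu,\qquad \Gamma\Gamma^T=\Sigma .\tag{2.2}$$
The vectors $z_i$ are independent and identically distributed. Their coordinates have mean $0$, variance $1$, fourth moment $3+\Delta$ and eighth moment $m_8<\infty$, where $\Delta$ and $m_8$ are fixed. Mixed moments of total order at most eight factor as if the coordinates were independent. The matrix $\Sigma_{\mathcal O}$ is invertible. Put
$$\Lambda_K=\Sigma^{1/2}\Sigma_{\mathcal O}^{-1}\Sigma^{1/2},\qquad \tau=\operatorname{tr}(\Lambda_K^2),\qquad\theta=\mu^T\Sigma_{\mathcal O}^{-1}\mu,\qquad Z_n=\frac{T_n-\theta}{\sqrt{2n^{-2}\tau}},$$
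and let $\sigma_A^2$ be the asymptotic variance of $\sqrt n\,\hat\lambda_A^{ij}$. The conditions of FZWZ, as $n,p\to\infty$, are:

**(C1)** There is a constant $\omega>0$ such that $\lambda_{A_k^o}-\lambda_A>\omega(\sigma_{A_k^o}+\sigma_A)$ for every $k$ and every $K$-element set $A\ne A_k^o$ disjoint from $A_1^o,\dots,A_{k-1}^o$.

**(C2)** $\operatorname{tr}(\Lambda_K^4)=o(\tau^2)$.

**(C3)** $\mu^T\Sigma_{\mathcal O}^{-1}\Sigma\Sigma_{\mathcal O}^{-1}\mu=o(\tau/n)$ and $\theta^2=o\{(\log p)^{-1/2}n^{-3/2}\tau\}$.

**(C4)** $\log p=o(n)$.

Their Theorem 1 states that (C1)–(C4) imply $Z_n\xrightarrow{\mathcal L}N(0,1)$. In the proof of their Proposition 1, tail probabilities of $\hat\lambda_A^{ij}$ are equated with those of $N(\lambda_A,\sigma_A^2/n)$. If that were valid, (C4) and a union bound would give the following property, which we list as a separate condition.

**(C0)** With probability tending to one, $|\hat\lambda_A^{ij}-\lambda_A|\le\omega\sigma_A$ for all $i\ne j$ and all $K$-element sets $A$.

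The main step needs neither (C0) nor (C1).

**Proposition 1.** *Under model (2.2) and (C4), with $K$ fixed,*
$$\tilde T_n-U_n=O_p\big(n^{-3/2}\tau^{1/2}+n^{-1/2}\theta\big).$$

**Theorem 1.** *Under model (2.2) and (C2)–(C4), with $K$ fixed,*
$$\sup_x|P(Z_n\le x)-\Phi(x)|\le P(\mathcal E_n^c)+o(1),\tag{2.3}$$
*where $\Phi$ is the standard normal distribution function. If (C0) and (C1) also hold, then $P(\mathcal E_n)\to1$, and hence*
$$\frac{T_n-\mu^T\Sigma_{\mathcal O}^{-1}\mu}{\sqrt{2n^{-2}\operatorname{tr}(\Lambda_K^2)}}\xrightarrow{\mathcal L}N(0,1).$$

**Remark 1.** The proof of (2.3) uses moments of order at most four, and it uses the second half of (C3) only through $\theta^2=o(\tau/n)$. If $K=1$, or if blocks of bounded size are specified in advance, there is no selection error, so (C0) and (C1) are unnecessary.

The next result, which is not used to prove Theorem 1, gives sufficient conditions for (C0). Put $d_A=K^2-\lambda_A$ for $|A|=K$.

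**Proposition 2.** *Assume model (2.2), with $K$ fixed.*

*(i) If $K=2$ and $\Delta>-2$, then $c\,d_A\le\sigma_A\le C\,d_A$ for all pairs $A$, where $c,C>0$ depend only on $\Delta$.*

*(ii) Suppose that $\sigma_A\ge c\,d_A$ for a constant $c>0$ and all $K$-element sets $A$. Then (C0) holds for every fixed $\omega>0$ in each of the following cases:*

- *(a) (C4) holds and $\sup_{\|w\|=1}E\exp\{c_0(w^Tz_1)^2\}\le2$ for a constant $c_0>0$;*
- *(b) $p=O(n^\gamma)$ for some $\gamma<3/2$.*

FZWZ concentrate on $K=2$. For that block size, their theorem therefore holds under (C1)–(C4) in either case (a) or case (b), provided $\Delta>-2$. This last restriction excludes only factors with values $\pm1$.

## 3. A Counterexample

Let $K=2$ and $p=4n^5$. Divide the variables into independent groups of four, indexed by $g=1,\dots,n^5$. Each group has its own independent factors $\zeta_1,\dots,\zeta_4$, which follow the $t_9$ distribution scaled to unit variance. The variables of group $g$ are
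$$x_s=\mu_s+\zeta_1+\varepsilon^g u_s,\qquad u_s=(s-1)\zeta_s,\qquad(\mu_1,\dots,\mu_4)=p^{-1}(1,1,0,0).\tag{3.1}$$
This is an instance of model (2.2), with $\Sigma$ positive definite.

**Theorem 2.** *There is a sequence $\varepsilon=\varepsilon_n>0$ for which (3.1) satisfies (C1)–(C4) and $Z_n\to+\infty$ in probability.*

Thus the gap condition alone is not enough. The example is a local alternative, and we make no claim about the original statement restricted to $\mu=0$. With normal factors and $\varepsilon_n$ small enough, the same construction satisfies all of (C0)–(C4), by Proposition 2 and the first part of Section 4.4.

**Remark 2.** Nearly collinear pairs, as in (3.1), are forced by (C1). Taking $A=A_{k+1}^o$ there and summing gives $\omega\sum_{k\le N-2}\sigma_{A_k^o}\le K^2$. For $K=2$ and $\Delta>-2$, the sum of $1-|r_{st}|$ over these blocks is therefore bounded. An advantage of (2.3) is that any other condition for consistent selection can replace (C0) and (C1).

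## 4. Appendix

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $c,C$ for positive constants free of $n$ and $p$.

Put $\kappa=3+|\Delta|$. Call a centered random vector $\xi$ *regular* if $E(w^T\xi)^4\le\kappa\{E(w^T\xi)^2\}^2$ for all $w$. Centered normal vectors are regular, and so is $z_1$, since $E(w^Tz_1)^4=3\|w\|^4+\Delta\sum_lw_l^4$. Linear maps preserve regularity, and so do independent sums, because $\kappa\ge3$. Applying the Cauchy–Schwarz inequality to each $E\xi_s^2\xi_t^2$ shows that a regular vector satisfies
$$E\|\xi\|^4\le\kappa(E\|\xi\|^2)^2.\tag{4.1}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Section 2.8). If $E\xi=0$ and $E|\xi|^k\le k!\,vM^{k-2}/2$ for all $k\ge2$, then the average of $q$ independent copies of $\xi$ exceeds $t$ in absolute value with probability at most $2\exp\{-qt^2/(2v+2Mt)\}$.

Finally, set
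$$Y_i=\Sigma_{\mathcal O}^{-1/2}(X_i-\mu),\qquad\nu=\Sigma_{\mathcal O}^{-1/2}\mu,\qquad L=EY_iY_i^T .$$
The $Y_i$ are regular. The matrix $L$ has identity diagonal blocks and the same eigenvalues as $\Lambda_K$. In particular $\|L\|^2=\tau$, and also $\|\nu\|^2=\theta$.

### 4.1. Proof of Proposition 1

**Lemma 1.** *(i) If $P_t$ are finitely many commuting orthogonal projections of $L^2$ and $P_th_t=h_t$, then*
$$E\Big(\sum_th_t\Big)^2\le\sum_{s,t}E(P_sh_t)^2 .$$

*(ii) Let the vectors $U,V$ and the matrix $D$ be independent and square integrable. If $D$ is symmetric and block diagonal along $\mathcal O$, and each block satisfies $E\|D_a\|^2\le\delta$, then*
$$E(U^TDV)^2\le\delta\,\|EUU^T\|\,\|EVV^T\|.$$

*Proof.* (i) We have $E(h_sh_t)=E(P_sh_s\cdot P_th_t)=E(P_th_s\cdot P_sh_t)$. Apply $2xy\le x^2+y^2$ and sum.

(ii) With $M=EVV^T$ and $M'=EUU^T$, the left side equals
$$\sum_{a,b}E\operatorname{tr}(D_aM_{ab}D_bM'_{ba})\le\delta\sum_{a,b}\|M_{ab}\|\,\|M'_{ba}\|\le\delta\|M\|\,\|M'\|.\qquad\square$$

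*Step 1: a smooth inverse.* Let $S_a^{ij}$ be the sample covariance matrix of block $a$ of $\{Y_s\}_{s\ne i,j}$. For fixed $a,i,j$, call this matrix $S$, and call its $q=n-2$ data vectors $y_s$.

Form $h=\lfloor q/2\rfloor$ disjoint pairs of these vectors, and let $\xi_1,\dots,\xi_h$ be their differences divided by $\sqrt2$. These are independent and regular, with covariance $I$. By (4.1), there is a constant $b$ with $E\xi_1\xi_1^T1\{\|\xi_1\|\le b\}\succeq3I/4$. The parallelogram identity gives
$$S\succeq\frac1{2h}\sum_{r=1}^h\xi_r\xi_r^T1\{\|\xi_r\|\le b\}.$$
The summands are bounded and have fewer than $4K^2$ entries. Applying Bernstein's inequality to each entry shows that $S\succeq I/4$ outside an event of probability $Ce^{-cn}$. By (C4), this holds for all $a,i,j$ with probability at least $1-Cn^2pe^{-cn}\to1$.

Choose a bounded map $f$ on symmetric matrices, with bounded first and second derivatives, such that $f(S)=S^{-1}$ for $S\succeq I/4$. For example, take $f(S)=\chi(S)S^{-1}$, where $\chi$ is the indicator of $\{S\succeq3I/16\}$ convolved with a smooth density supported in the ball of radius $1/16$. Then $\chi$, and with it $f$, vanishes unless $S\succeq I/8$.

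Let $D^{ij}$ be block diagonal with blocks $f(S_a^{ij})-I$. With probability tending to one,
$$n(n-1)(\tilde T_n-U_n)=\sum_{i\ne j}Y_i^TD^{ij}Y_j+2\sum_{i\ne j}\nu^TD^{ij}Y_j+\sum_{i\ne j}\nu^TD^{ij}\nu=:R_2+2R_1+R_0.\tag{4.2}$$

*Step 2: one block.* Let $\Pi_k=\mathrm{Id}-E_k$, where $E_k$ integrates out $Y_k$. These are commuting orthogonal projections, and $\Pi_k$ annihilates anything that does not depend on $Y_k$. We claim that, for distinct $i,j,k,l$,
$$E\|D_a^{ij}\|^2\le Cn^{-1},\qquad E\|\Pi_kD_a^{ij}\|^2\le Cn^{-2},\qquad E\|\Pi_k\Pi_lD_a^{ij}\|^2\le Cn^{-4}.\tag{4.3}$$
The formula
$$S=\frac1q\sum_sy_sy_s^T-\frac1{q(q-1)}\sum_{s\ne t}y_sy_t^T$$
gives $E\|S-I\|^2\le C/n$. This proves the first bound, since $f$ is Lipschitz and $f(I)=I$.

The same formula gives $S=S_0+G_k+G_l+H$, where $S_0$ involves neither $y_k$ nor $y_l$, and
$$G_k=\frac{y_ky_k^T-y_ku^T-uy_k^T}{q},\qquad H=-\frac{y_ky_l^T+y_ly_k^T}{q(q-1)},\qquad u=\frac1{q-1}\sum_{s\ne i,j,k,l}y_s .$$
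Inserting terms that the projections annihilate, we get
$$\begin{aligned}\Pi_kD_a^{ij}&=\Pi_k\{f(S)-f(S_0+G_l)\},\\ \Pi_k\Pi_lD_a^{ij}&=\Pi_k\Pi_l\{f(S)-f(S_0+G_k)-f(S_0+G_l)+f(S_0)\}.\end{aligned}$$
The two expressions in braces have norms at most $C(\|G_k\|+\|H\|)$ and $C(\|G_k\|\|G_l\|+\|H\|)$. Moreover $\|G_k\|\le q^{-1}(1+\|y_k\|^2)(1+\|u\|)$, and $y_k,y_l,u$ are independent with bounded fourth moments. Since projections contract $L^2$, (4.3) follows.

*Step 3: summation.* The matrix $D^{ij}$ does not depend on $Y_i$ or $Y_j$. Hence the $(i,j)$ terms of $R_2$, $R_1$ and $R_0$ are fixed by $\Pi_i\Pi_j$, $\Pi_j$ and $\mathrm{Id}$, respectively. For $k\notin\{i,j\}$, the projection $\Pi_k$ acts only on the factor $D^{ij}$.

Apply Lemma 1(i) with these projections, and then Lemma 1(ii) with (4.3). For $R_2$, given $(i,j)$, at most $2$, $4n$ and $n^2$ ordered pairs $(k,l)$ have zero, one and two indices outside $\{i,j\}$. For $R_1$, at most $n$ pairs have $l=j$, and those with $l=i$ contribute zero. Therefore
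$$\begin{aligned}ER_2^2&\le Cn^2(n^{-1}+n\cdot n^{-2}+n^2\cdot n^{-4})\,\tau\le Cn\tau,\\ ER_1^2&\le Cn^2(n\cdot n^{-1}+n^2\cdot n^{-2})\,\theta\tau^{1/2}\le Cn^2\theta\tau^{1/2},\\ ER_0^2&\le Cn^4\cdot n^{-1}\theta^2=Cn^3\theta^2 .\end{aligned}$$
Each bound is at most $C(n\tau+n^3\theta^2)$, so (4.2) proves the proposition. $\square$

### 4.2. Proof of Theorem 1

Put $Q=\{2n(n-1)\tau\}^{-1/2}\sum_{i\ne j}Y_i^TY_j$. Then
$$U_n-\theta=\Big\{\frac{2\tau}{n(n-1)}\Big\}^{1/2}Q+\frac2n\sum_i\nu^TY_i .$$
By (C3), the last term has variance $4\nu^TL\nu/n=o(\tau/n^2)$. By (C3) and Proposition 1, $\tilde T_n-U_n=o_p(\tau^{1/2}/n)$. Since $T_n=\tilde T_n$ on $\mathcal E_n$, (2.3) follows once we show that $Q\xrightarrow{\mathcal L}N(0,1)$.

Replace $Y_1,\dots,Y_n$, one at a time, by independent $N(0,L)$ vectors. Just before the $k$th replacement, the statistic has the form
$$Q_k+W_k,\qquad W_k=2\{2n(n-1)\tau\}^{-1/2}\,Y_k^TV_k,$$
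where $V_k$ is the sum of the other $n-1$ vectors and $(Q_k,V_k)$ is independent of $Y_k$. Regularity and (4.1) give
$$E(Y_k^TV_k)^4\le\kappa E\|L^{1/2}V_k\|^4\le\kappa^2(n-1)^2\tau^2 .$$
Thus $E|W_k|^3\le Cn^{-3/2}$, and the same bound holds after the replacement. The first two moments of $W_k$, given the other vectors, are unchanged. By Taylor's formula, each replacement changes the characteristic function at $t$ by at most $C|t|^3n^{-3/2}$. The total change tends to zero, so we may assume that the $Y_i$ are normal.

Diagonalizing $L$, with eigenvalues $\ell_1,\dots,\ell_p$, now gives
$$Q\overset{d}{=}\sum_{s=1}^p\frac{\ell_s}{\sqrt\tau}\,\eta_s,\qquad\eta_s=\frac{(\sum_iw_{is})^2-\sum_iw_{is}^2}{\sqrt{2n(n-1)}},$$
with independent standard normal $w_{is}$. The $\eta_s$ are independent, with mean zero, variance one and bounded fourth moments. Lyapunov's condition holds because $\sum_s\ell_s^4/\tau^2\to0$ by (C2). This proves (2.3).

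Finally, on the event in (C0), every competitor $A$ of $A_k^o$ in (C1), with $k<N$, satisfies
$$\hat\lambda^{ij}_{A_k^o}-\hat\lambda_A^{ij}\ge\lambda_{A_k^o}-\lambda_A-\omega(\sigma_{A_k^o}+\sigma_A)>0 .$$
By induction on $k$, every subsample selects $\mathcal O$. Hence $P(\mathcal E_n)\to1$. $\square$

### 4.3. Proof of Proposition 2

Let $x,y$ be two standardized coordinates of $X_1$, with correlation $r$. If $|r|<1$, put
$$u=\frac{x+y}{\sqrt{2+2r}}=a^Tz_1,\qquad v=\frac{x-y}{\sqrt{2-2r}}=b^Tz_1 .$$
The vectors $a,b$ are orthonormal.

(i) The influence function of the sample correlation is $xy-r(x^2+y^2)/2=(1-r^2)(u^2-v^2)/2$. As $\lambda_A=2+2|r|$, we get $\sigma_A^2=(1-r^2)^2\operatorname{var}(u^2-v^2)$, with an extra factor $1-2/\pi$ when $r=0$. Moreover,
$$\operatorname{var}(u^2-v^2)=4+\Delta\sum_l(a_l^2-b_l^2)^2$$
lies between $4$ and $4+2\Delta$. The claim follows from $d_A=2(1-|r|)$. If $|r|=1$, then $\sigma_A=d_A=0$.

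(ii) Consider all standardized coordinates, together with $u$, $v$ and $(u+v)/\sqrt2$ for every pair with $|r|<1$. These are $O(p^2)$ variables of the form $\zeta=w^Tz_1$ with $\|w\|=1$. Fix a small $\eta>0$. We first show that, with probability tending to one, all their leave-two-out sample variances are within $\eta$ of $1$.

In case (a), Bernstein's inequality for the averages of $\zeta$ and $\zeta^2$ bounds the failure probability by $Cn^2p^2e^{-cn}\to0$.

In case (b), $E\zeta^8\le C$. Indeed, in its expansion only products in which every index is repeated survive, and $\sum_l|w_l|^k\le1$ for $k\ge2$. Truncating at $\sqrt n/\log n$ therefore changes some observation with probability $O(p^2n^{-3}\log^8n)\to0$. The truncated variables have mean $o(1)$ and second moment $1+o(1)$, uniformly. Bernstein's inequality bounds their failure probability by $Cn^2p^2\exp(-c\log^2n)\to0$.

On this event, each pair $(u,v)$ has sample covariance matrix $I+O(\eta)$. The sample variances of $x$ and $y$ are then $1+O(\eta)$, and $\hat r=r+O(\eta)$. Taking determinants gives $1-\hat r^2=(1-r^2)\{1+O(\eta)\}$. Dividing by $1+|\hat r|$ yields
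$$1-|\hat r|=(1-|r|)\{1+O(\eta)\},$$
which also holds when $|r|=1$. Summing over the pairs in $A$ gives $|\hat\lambda_A^{ij}-\lambda_A|\le C\eta\,d_A$. This is at most $\omega\sigma_A$ for $\eta$ small enough. $\square$

### 4.4. Proof of Theorem 2

*The conditions hold.* Fix $n\ge6$ and let $\varepsilon\downarrow0$. A pair $A=\{s,t\}$ within group $g$ has
$$d_A\sim\varepsilon^{2g}\{(s-1)^2+(t-1)^2\},$$
and a pair from different groups has $d_A=2$. For small $\varepsilon$, the population algorithm therefore visits the groups in decreasing order of $g$, selecting $\{1,2\}$ and then $\{3,4\}$ in each. Every competitor $A$ of $A_k^o$ has $d_A\ge2d_{A_k^o}$. By Proposition 2(i),
$$\lambda_{A_k^o}-\lambda_A=d_A-d_{A_k^o}\ge(d_A+d_{A_k^o})/3\ge c(\sigma_A+\sigma_{A_k^o}),$$
which gives (C1) with $\omega=c/2$.

The matrix $L$ is block diagonal along the groups and has unit diagonal. Its eigenvalues are thus at most $4$, so $p\le\tau\le4p$ and $\operatorname{tr}(L^4)\le16\tau$. In each group, $(x_1,(x_2-x_1)/\varepsilon^g)$ has mean $(1/p,0)$ and covariance $I$. Hence $\theta=n^5/p^2\le1$ and $\nu^TL\nu\le4$. Conditions (C2)–(C4) follow.

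*One wrong block makes $T_n$ large.* Keep $n$ and the sampled factors fixed. For a given subsample and group, let $\rho_{st}$ be the residual sum of squares from regressing $u_t-u_s$ on a constant and $\zeta_1$. It does not depend on $\varepsilon$ and is almost surely positive. As $\varepsilon\downarrow0$,
$$1-\hat r_{st}^2\sim\varepsilon^{2g}\rho_{st}\Big/\sum(\zeta_1-\bar\zeta_1)^2,$$
while sample correlations between groups almost surely have limits in $(-1,1)$. For small $\varepsilon$, every subsample therefore splits each group into two pairs, the first of which minimizes $\rho_{st}$.

The contribution of a block $\{s,t\}$ to a term of (2.1) is unchanged on passing to the coordinates $(x_s,(x_t-x_s)/\varepsilon^g)$. In these coordinates, the sample covariance matrix has a positive definite limit, and each observation equals $(0,(\mu_t-\mu_s)/\varepsilon^g)+O(1)$. The contribution therefore stays bounded for the blocks $\{1,2\}$ and $\{3,4\}$, and tends to $+\infty$ for any other block.

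Let $F_n$ be the event that, in the subsample without $X_1$ and $X_2$, some group has $\rho_{13}<\min(\rho_{12},\rho_{34})$. This event does not depend on $\varepsilon$. Almost surely on $F_n$, a wrong block is selected for small $\varepsilon$, so $T_n\to+\infty$ as $\varepsilon\downarrow0$. We can thus choose $\varepsilon_n$ small enough for the first part of the proof and such that
$$P(T_n>p)\ge P(F_n)-1/n.\tag{4.4}$$

*A wrong block occurs.* Consider one group in that subsample. By the law of large numbers, $\rho_{13}/n\to4$ and $\rho_{34}/n\to13$ in probability. So $\rho_{13}<5n<\rho_{34}$ with probability at least $1/2$ for large $n$, and this event does not involve $\zeta_2$.

Condition on the observations of $\zeta_1,\zeta_3,\zeta_4$. Then $\rho_{12}=\|Mw\|^2$, where $w$ lists the $n-2$ observations of $\zeta_2$ and $M$ is a fixed orthogonal projection of rank $n-4$. Some diagonal entry $M_{kk}$ is at least $1/2$. The variable $(Mw)_k-M_{kk}w_k$ is symmetric and independent of $w_k$. The conditional probability that $\rho_{12}>5n$ is therefore at least
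$$\tfrac12P\big(w_k>2\sqrt{5n}\big)\ge cn^{-9/2}.$$
The $n^5$ groups are independent, so $P(F_n)\ge1-(1-cn^{-9/2}/2)^{n^5}\to1$. By (4.4), with probability tending to one,
$$Z_n\ge n(p-1)/\sqrt{8p}\to\infty .\qquad\square$$
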